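# A short proof of the generalized Lyapunov criterion on finite-time stability of stochastic nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the finite-time stability theorem of Yu, Yin and Khoo. The theorem concerns autonomous Itô systems with continuous coefficients and a $C^2$, positive definite, radially unbounded Lyapunov function $V$ that satisfies $\mathcal LV\le0$ and a second inequality involving the diffusion term. The proof estimates the expected time that a solution spends outside the origin after a stopping time. At time zero, this estimate is the bound on the settling time. At the settling time, it says that the origin is absorbing. Apart from the classical local existence of weak solutions, the only tools are Dynkin's formula and Fatou's lemma. The hypotheses, the conclusions and the constant in the settling-time bound are unchanged.

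**Key words:** Finite-time stability; Generalized Lyapunov theorem; Occupation time; Stochastic nonlinear systems.

## 1 Introduction

Lyapunov functions are the standard tool for studying the stability of stochastic differential equations; see [6]. The classical theory describes convergence as time tends to infinity. Finite-time stability asks that solutions arrive at a stable equilibrium in finite time and remain there.

Stochastic Lyapunov criteria for this property were given in [4] and [7], following the deterministic theory of [3]. They require $\mathcal LV\le-cV^\gamma$ with $c>0$ and $0<\gamma<1$. Yu, Yin and Khoo [8, Theorem 1] proved a more general criterion, in which $\mathcal LV$ may vanish identically and the noise drives the state to the origin. Time-varying systems were later treated in [9] and [10].

The proof in [8] uses a different argument for each of four assertions. Global existence is quoted from earlier work. Stability comes from a supermartingale maximal inequality. The settling time is estimated on expanding annuli, because the test function is singular at the origin. Absorption comes from a separate lemma based on optional sampling. The annuli are also used in the later proof of [10, Theorem 1].

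Here the four assertions follow from two estimates. The first, Khasminskii's classical bound on the probability of leaving a ball [6], gives global existence and stability. The second bounds the time spent outside the origin after a stopping time, and gives both the settling time and absorption. To obtain it, we remove the singularity of the test function by a shift, so that solutions never have to be stopped near the origin.

The test function and the computation of its generator are taken from [8]. The shift, and its use to control the time spent away from zero, come from work on extinction for stochastic porous media equations by Barbu, Da Prato and Röckner [1] and Barbu, Röckner and Russo [2, Section 5], where it is applied to a power of a norm. The contribution of this paper is to observe that, under the hypotheses of [8], every shifted function has a nonpositive generator. A single use of Fatou's lemma then replaces both the annuli and the absorption lemma.

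Section 2 recalls two textbook facts. Section 3 states and proves the theorem. Section 4 compares the proof with the existing one, and Section 5 concludes.

**Notations:** $|\cdot|$ is the Euclidean norm, $a\wedge b=\min\{a,b\}$ and $\inf\emptyset=\infty$. The indicator of an event $A$ is $I\{A\}$, and $\mathrm E[\xi;A]$ is the integral of $\xi$ over $A$. For a $C^2$ function $W$, the gradient $\nabla W$ is a row vector and $\nabla^2W$ is the Hessian.

## 2 Preliminary results

Consider the system
$$
dx=f(x)\,dt+g(x)\,dB(t),\qquad x(0)=x_0\in\mathbb R^n, \tag{1}
$$
where $B$ is an $m$-dimensional standard Brownian motion. The maps $f:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^{n\times m}$ are continuous and vanish at the origin. The generator of (1) is
$$
\mathcal LW=\nabla W\,f+\tfrac12\mathrm{Tr}\{g^T\,\nabla^2W\,g\}.
$$

A *solution* means a weak solution, on a filtered probability space satisfying the usual conditions, defined up to its explosion time $\zeta\in(0,\infty]$. Thus $x$ is continuous on $[0,\zeta)$, and $|x(t)|\to\infty$ as $t\uparrow\zeta$ if $\zeta<\infty$. Strong solutions are included, and uniqueness is not assumed. A solution is *regular* if $\zeta=\infty$ a.s. For $r>|x_0|$, put
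$$
\sigma_r=\inf\{t\in[0,\zeta):|x(t)|\ge r\}.
$$

The first fact is Skorokhod's existence theorem, in the form given in [5, Chapter IV, Theorem 2.3]. It involves no Lyapunov function and does not assert regularity.

**Lemma 1 [5]:** If $f$ and $g$ are continuous, then for every $x_0$, system (1) has a weak solution up to an explosion time.

The second fact is Dynkin's formula.

**Lemma 2:** Let $x$ be a solution and $W\in C^2(\mathbb R^n)$. Let $T=t\wedge\sigma_r$, where $0\le t<\infty$ and $r>|x_0|$. Then, for every stopping time $S$ with values in $[0,\infty]$,
$$
\mathrm E\int_0^\infty I\{S<s\le T\}\,(-\mathcal LW)(x(s))\,ds
=\mathrm E\big[W(x(S))-W(x(T));\,S\le T\big]. \tag{2}
$$

**Proof:** Apply Itô's formula between $S\wedge T$ and $T$, and take expectations. Since $|x|\le r$ on $[0,T]$, all integrands are bounded. In particular, $\int_0^tI\{S<s\le T\}(\nabla W\,g)(x(s))\,dB(s)$ has mean zero. ∎

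## 3 The generalized finite-time stability theorem

We use the notion of stability in [8, Definition 1].

**Definition 1:** The zero solution of (1) is *stochastically finite-time stable* if a regular solution exists for every $x_0$ and the following two properties hold.

(i) *Finite-time attractiveness in probability.* For every solution with $x_0\ne0$, the settling time $\tau=\inf\{t\ge0:x(t)=0\}$ is a.s. finite, and a.s. $x(t)=0$ for all $t\ge\tau$.

(ii) *Stability in probability.* Given $\varepsilon\in(0,1)$ and $r>0$, there is $\delta>0$ such that every solution with $|x_0|<\delta$ satisfies $\mathrm P(|x(t)|<r\text{ for all }t\ge0)\ge1-\varepsilon$.

**Theorem 1 [8]:** Let $V:\mathbb R^n\to[0,\infty)$ be $C^2$, positive definite and radially unbounded, and let $c>0$. Let $K:(0,\infty)\to(0,\infty)$ be continuously differentiable, with $K'\ge0$ and $\int_0^a du/K(u)<\infty$ for all $a>0$. Suppose that
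$$
\mathcal LV\le0\quad\text{on }\mathbb R^n, \tag{3}
$$
$$
K(V)\,[\,cK(V)+\mathcal LV\,]\le\tfrac12K'(V)\,|\nabla V\,g|^2\quad\text{on }\mathbb R^n\setminus\{0\}. \tag{4}
$$
Then the zero solution of (1) is stochastically finite-time stable, and every solution satisfies
$$
\mathrm E\,\tau\le\frac{F(x_0)}{c},\qquad\text{where } F(y)=\int_0^{V(y)}\frac{du}{K(u)}. \tag{5}
$$

**Remark 1:** No value or derivative of $K$ at $0$ is needed. In particular, the choice $K(u)=u^\gamma$ with $0<\gamma<1$, used in [8], is covered.

**Proof of Theorem 1:** By Lemma 1, a solution exists for every $x_0$. Let $x$ be any solution.

*Step 1: regularity and stability.* Put $v(r)=\min_{|y|=r}V(y)$. Then $v(r)>0$ for $r>0$, and $v(r)\to\infty$ as $r\to\infty$. Taking $W=V$ and $S=0$ in (2) and using (3), we get
$$
v(r)\,\mathrm P(\sigma_r\le t)\le\mathrm EV(x(t\wedge\sigma_r))\le V(x_0).
$$
Letting $t\to\infty$ gives
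$$
\mathrm P(\zeta<\infty)\le\mathrm P(\sigma_r<\infty)\le\frac{V(x_0)}{v(r)},\qquad r>|x_0|. \tag{6}
$$
Letting $r\to\infty$ shows that $x$ is regular. Property (ii) also follows from (6): choose $\delta\in(0,r)$ so that $V(y)\le\varepsilon v(r)$ for $|y|<\delta$.

*Step 2: settling time and absorption.* For integers $k>|x_0|$, define
$$
W_k(y)=\int_0^{V(y)}\frac{du}{K(u+1/k)}.
$$
This function is $C^2$ on all of $\mathbb R^n$, and $0\le W_k\le F$ because $K$ is nondecreasing. By the chain rule,
$$
-\mathcal LW_k=\frac{-\mathcal LV}{K(V+1/k)}+\frac{K'(V+1/k)}{2K^2(V+1/k)}\,|\nabla V\,g|^2. \tag{7}
$$
Both terms are nonnegative, by (3) and $K'\ge0$. At each $y\ne0$, the right side converges as $k\to\infty$. Its limit is at least $c$, as one sees on dividing (4) by $K^2(V)$.

Let $S$ be a stopping time and put $T_k=k\wedge\sigma_k$. By (2) and $0\le W_k\le F$,
$$
\mathrm E\int_0^\infty I\{S<s\le T_k\}\,(-\mathcal LW_k)(x(s))\,ds\le\mathrm E[F(x(S));\,S<\infty].
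$$
The integrands are nonnegative, and $T_k\to\infty$ a.s. by regularity. Fatou's lemma for the measure $d\mathrm P\otimes ds$ therefore gives
$$
c\,\mathrm E\int_0^\infty I\{s>S,\ x(s)\ne0\}\,ds\le\mathrm E[F(x(S));\,S<\infty]. \tag{8}
$$

Take $S=0$. Since $x(s)\neq0$ for $s<\tau$, inequality (8) gives $c\,\mathrm E\tau\le F(x_0)<\infty$. This proves (5) and shows that $\tau<\infty$ a.s.

Take $S=\tau$. The right side of (8) vanishes, since $F(0)=0$. Hence a.s. $x(s)=0$ for almost every $s>\tau$, and by continuity for every $s\ge\tau$. This proves (i). ∎

## 4 Comparisons with the existing proof

The table lists what each proof uses for each assertion of Theorem 1.

| Assertion | Proof in [8] | Present proof |
|---|---|---|
| Regular solutions exist | A quoted Lyapunov existence lemma | Local existence, and (6) as $r\to\infty$ |
| Stability in probability | The supermartingale property, a $\mathcal K_\infty$ minorant of $V$ and a maximal inequality | (6) as $x_0\to0$ |
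| Settling-time bound | Itô's formula on annuli, three sequences of stopping times and identification of their limits | (8) with $S=0$ |
| Absorption | Optional sampling at unbounded times and a lemma on zeros of supermartingales | (8) with $S=\tau$ |

The first two rows only use a classical argument more economically. The change of method is in the last two rows, and it has two aspects.

**(I)** An argument on annuli ends when the solution reaches the origin. It says nothing about the solution after $\tau$, so absorption needs a second argument. The functions $W_k$ are $C^2$ at the origin, so (8) applies along the whole trajectory. Absorption is then the same estimate as the settling-time bound, started from a point where $F=0$.

**(II)** The shift requires no error estimate. We do not claim that (4) survives it, and we need no bound on $K'$ near $0$. Only the sign of (7) must survive, and the hypotheses $\mathcal LV\le0$ and $K'\ge0$ already guarantee this.

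**Example 1:** Consider the following instance of [8, Example 1, Case 1]:
$$
dx=-\tfrac12x^{1/3}\,dt+|x|^{2/3}\,dB(t).
$$
For $V(y)=y^2$ and $K(u)=u^{2/3}$, we have $\mathcal LV=0$, and (4) holds with equality for $c=4/3$. Formula (7) becomes
$$
-\mathcal LW_k(y)=\frac43\left(\frac{y^2}{y^2+1/k}\right)^{5/3}.
$$
These functions increase to $\frac43I\{y\ne0\}$, which shows how the indicator in (8) arises. The bound (5) is $\mathrm E\tau\le\frac94|x_0|^{2/3}$.

**Remark 2:** Step 2 uses (3) for the same function $V$ that appears in (4). It therefore does not cover the variant with two Lyapunov functions in [8, Theorem 3], where $\mathcal LV$ may be positive.

## 5 Conclusion

The main theorem of [8] has been proved under its original hypotheses from the exit estimate (6) and the occupation estimate (8). Shifting the argument of $K$ makes the test function $C^2$ everywhere and keeps its generator nonpositive. The settling-time bound and absorption then become two cases of one inequality.
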